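\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\WAFL}{\textsf{WAFL}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ent}{\mathscr{C}(\Theta)}
\newcommand{\Exc}{\mathscr{E}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\thh}{\widehat{\theta}}

\title{An Elementary Proof of the Generalization Bound for\\
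Wasserstein Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wasserstein robust federated learning (\WAFL), clients jointly minimize
a penalized worst-case loss. Nguyen, Nguyen, Le, Dinh and Tran bounded the
excess risk of the resulting model under every distribution in a
Wasserstein ball. Their proof relies on two duality theorems,
symmetrization, McDiarmid's inequality and Dudley's inequality. We give a
short proof that needs none of these and cites only Hoeffding's inequality.
It compares the surrogate with the loss pointwise, expands the surrogate
into base-five ``digits'', and takes a union bound over the digits. The
constant $48$ improves to $25$, and on convex domains the term involving
the optimal dual multiplier disappears. The original statement does not say
which hypothesis this multiplier belongs to. We prove it on every domain
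for the choice made in the original proof, and on convex domains for every
choice. A three-point example shows that the other natural choice can fail
without convexity.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} fits one model to data held by many
clients. The model is often deployed on a population that matches none of
them, so a useful guarantee must hold for a whole family of test
distributions.

Nguyen et al.\ \cite{wafl} take this family to be a Wasserstein ball around
a mixture of the clients' distributions. Their method, \WAFL, minimizes the
empirical average of a Lagrangian surrogate of the loss. Their main result
is a \emph{robust generalization bound} \cite[Theorem~4.4]{wafl}, restated
as \eqref{eq:original} below, which controls the excess risk of the output
throughout the ball.

How much theory does this bound require? The proof in
\cite[Appendices~D and~E]{wafl} has two parts. The transport part passes
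through the worst-case risk over the ball. It uses strong duality
\cite{gao}, Kantorovich--Rubinstein duality and a lemma of Lee and Raginsky
\cite{lee}. The sampling part passes through Rademacher complexity. It uses
symmetrization and the inequalities of McDiarmid, Hoeffding and Dudley.

We show that both intermediate quantities can be dispensed with. Our
contributions are:
\begin{itemize}
\item We prove the bound from Hoeffding's inequality alone. The transport
part becomes a few lines of algebra (Lemma~\ref{lem:shift}). The sampling
part becomes one chaining argument, written out in full, in which the links
are clipped so that their size bounds add up to exactly the bound on the
loss (Lemma~\ref{lem:digits}).
\item We obtain a stronger inequality from the same steps
(Theorem~\ref{thm:main}). Its entropy constant is smaller, and its error
term stays bounded as the penalty parameter grows.
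\item We resolve an ambiguity in the original statement concerning the
multiplier $\gamma^*$ (Remark~\ref{rem:recover} and
Proposition~\ref{prop:reading}).
\end{itemize}
The whole proof is in Appendices~\ref{app:shift}--\ref{app:main}. We do not
revisit the separate analysis of local SGD in \cite[Theorem~3.6]{wafl}.

\section{Related Work}

\textbf{Federated learning} with guarantees over all mixtures of the
clients was studied by Mohri et al.\ \cite{mohri}, using weighted
Rademacher complexity. The effective sample size in our
Corollary~\ref{cor:pool} is familiar from that work and from multi-source
domain adaptation \cite{bendavid}. The closest work to ours is \cite{wafl}.
The setting, the theorem and the division into a transport part and a
sampling part all come from there.

\medskip\noindent
\textbf{Wasserstein distributionally robust optimization} with a fixed
penalty was analyzed by Sinha et al.\ \cite{sinha}. They and Lee and
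Raginsky \cite{lee} control the surrogate through uniform covers of the
loss class, as we do. The error $2L_z\rho$ and the estimate
$\gamma^*\le L_z/\rho$ are due to \cite[Proposition~1 and Lemma~1]{lee}; we
reprove what we need. Li et al.\ \cite{li} build on \cite{lee} to bound the
excess risk under a shifted target for $1$-Wasserstein balls. Le and Malick
\cite{le} and Chu \cite{chu} bound robust risks by integrating pointwise
estimates over a coupling. Lemma~\ref{lem:shift} follows this approach and
combines two standard devices: the error estimate for the Moreau envelope
\cite{moreau} of a Lipschitz function, and displacement interpolation
\cite{mccann}.

\medskip\noindent
\textbf{Chaining} is due to Kolmogorov and Dudley \cite{dudley}. Tail
bounds obtained by a union bound over the links are classical; see, for
example, \cite{balazs}. Their confidence term is proportional to the total
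length of the chain, which can exceed the bound on the functions. The usual
way to avoid this loss, taken in \cite{lee,wafl}, is to chain in
expectation and then apply McDiarmid's inequality. We avoid it by clipping.
Truncation of links appears, for a different purpose, in Ossiander's
bracketing argument \cite{ossiander}, and our clipping step is a form of
the intersection property of balls in the supremum norm \cite{aronszajn}.
Apart from its constants, Lemma~\ref{lem:digits} is a known inequality, and
what we contribute is its direct proof.

\section{Wasserstein Robust Federated Learning}

\subsection{Expected and Empirical Risks}

The data domain $\cZ$ is a Borel subset of a finite-dimensional normed
space with distance $d$. This covers the choice
$d^2(z,z')=\|x-x'\|^2+\kappa|y-y'|^2$ of \cite{wafl}, with continuous or
discrete labels. Client $i\in\{1,\dots,m\}$ holds $n_i$ i.i.d.\ samples
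from $P_i$, with empirical distribution $\widehat P_{n_i}$. Samples of
different clients may be dependent. For fixed weights $\lambda_i\ge0$ that
sum to one, let
\[
P_\lambda:=\sum_{i=1}^m\lambda_iP_i,\qquad
\widehat P_\lambda:=\sum_{i=1}^m\lambda_i\widehat P_{n_i}.
\]
The hypothesis $h_\theta$ has loss $f_\theta(z):=\ell(z,h_\theta)$, and
$\cF:=\{f_\theta:\theta\in\Theta\}$. We write $Qf:=\E_{Z\sim Q}[f(Z)]$.

\subsection{The Wasserstein Ball and the Surrogate Loss}

Let $W_2(P,Q)$ be the infimum of $(\E\,d^2(Z,Z'))^{1/2}$ over couplings of
$Z\sim P$ and $Z'\sim Q$. For $\rho>0$, let
$\cB(P,\rho):=\{Q:W_2(P,Q)\le\rho\}$. The surrogate of a loss $f$ with
penalty $\gamma\ge0$ is
\[
(\phi_\gamma f)(z):=\sup_{\zeta\in\cZ}
\bigl\{f(\zeta)-\gamma d^2(\zeta,z)\bigr\}.
\]
It is a supremum of continuous functions of $z$, so it is Borel. The output
of \WAFL\ is $\fh:=f_{\thh}$, where $\thh\in\Theta$ is any parameter with
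\begin{equation}\label{eq:erm}
\widehat P_\lambda(\phi_\gamma f_{\thh})\le
\inf_{\theta\in\Theta}\widehat P_\lambda(\phi_\gamma f_\theta)+\varepsilon .
\end{equation}

\begin{assumption}\label{as}
There are positive constants $L_z,L_\theta,M_\ell$ such that, for all
$z,z'\in\cZ$ and all parameters $\theta,\theta'$,
\[
|f_\theta(z)-f_\theta(z')|\le L_z\,d(z,z'),\qquad
\|f_\theta-f_{\theta'}\|_\infty\le L_\theta\|\theta-\theta'\|,\qquad
\|f_\theta\|_\infty\le M_\ell .
\]
\end{assumption}

As in the proofs of \cite{wafl}, $L_z$ is measured in the transport metric,
and $L_\theta$ in the norm used to cover $\Theta$.

\section{Robust Generalization Bounds}

\begin{definition}
Let $\cN(r)$ be the least number of closed balls of radius $r$ that cover
$\Theta$. The excess risk and the entropy integral are
\[
\Exc(Q,f):=Qf-\inf_{f'\in\cF}Qf',\qquad
\Ent:=L_\theta\int_0^\infty\sqrt{\log\cN(r)}\,\mathrm dr .
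\]
For $f\in\cF$, let $\gamma^*(f)$ be any minimizer of
$t\mapsto t\rho^2+P_\lambda(\phi_tf)$ on $[0,\infty)$. One exists because
this function is lower semicontinuous and tends to infinity.
\end{definition}

Fix $\delta\in(0,1)$. The bound of \cite[Theorem~4.4]{wafl} states that,
with probability at least $1-\delta$, every $Q\in\cB(P_\lambda,\rho)$
satisfies
\begin{equation}\label{eq:original}
\Exc(Q,\fh)\le\sum_{i=1}^m\frac{\lambda_i}{\sqrt{n_i}}
\Bigl[48\,\Ent+2M_\ell\sqrt{2\log(2m/\delta)}\Bigr]
+\varepsilon+2L_z\rho+|\gamma-\gamma^*|\rho^2 .
\end{equation}
Its hypotheses are Assumption~\ref{as} and $\gamma\ge L_z/\rho$, together
with two that we do not need: the loss has Lipschitz gradients, and
$\gamma$ is at least the smoothness constant $L_{zz}$ in $z$.

Our first lemma compares the surrogate risk at the center of the ball with
the true risk anywhere in it.

\begin{lemma}\label{lem:shift}
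Suppose that Assumption~\ref{as} holds and $\gamma\ge L_z/\rho$. Then every
$f\in\cF$ and $Q\in\cB(P_\lambda,\rho)$ satisfy
\[
-L_z\rho\;\le\;P_\lambda(\phi_\gamma f)-Qf\;\le\;
L_z\rho+\min\Bigl\{\frac{L_z^2}{4\gamma},\,
|\gamma-\gamma^*(f)|\rho^2\Bigr\}.
\]
If $\cZ$ is convex, the lower bound improves to $-L_z\rho+L_z^2/(4\gamma)$.
\end{lemma}

Our second lemma controls the sampling error. Given independent random
points $Z_1,\dots,Z_n$ of $\cZ$ and a fixed nonzero $a\in\mathbb R^n$,
define for bounded Borel functions $u$
\begin{equation}\label{eq:X}
X(u):=\sum_{j=1}^na_j\bigl(\E\,u(Z_j)-u(Z_j)\bigr).
\end{equation}

\begin{lemma}\label{lem:digits}
Let $\psi_\theta$ be Borel functions with $\|\psi_\theta\|_\infty\le M_\ell$
and $\|\psi_\theta-\psi_{\theta'}\|_\infty\le L_\theta\|\theta-\theta'\|$.
With probability at least $1-\delta$, all $\theta,\theta'\in\Theta$ satisfy
\[
X(\psi_\theta-\psi_{\theta'})\le
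\|a\|_2\Bigl[25\,\Ent+2M_\ell\sqrt{2\log(2/\delta)}\Bigr].
\]
\end{lemma}

\begin{theorem}[Robust generalization bound]\label{thm:main}
Suppose that Assumption~\ref{as} holds and $\gamma\ge L_z/\rho$, and set
\[
S:=\sum_{i=1}^m\frac{\lambda_i}{\sqrt{n_i}}
\Bigl[25\,\Ent+2M_\ell\sqrt{2\log(2m/\delta)}\Bigr].
\]
With probability at least $1-\delta$, simultaneously for all
$Q\in\cB(P_\lambda,\rho)$ and all $f\in\cF$,
\begin{equation}\label{eq:main}
Q\fh-Qf\le S+\varepsilon+2L_z\rho+
\min\Bigl\{\frac{L_z^2}{4\gamma},\,|\gamma-\gamma^*(f)|\rho^2\Bigr\}.
\end{equation}
If $\cZ$ is convex, the last term can be omitted, so that
\begin{equation}\label{eq:convex}
\Exc(Q,\fh)\le S+\varepsilon+2L_z\rho .
\end{equation}
\end{theorem}

Lemma~\ref{lem:digits} shows that $\fh$ minimizes the population surrogate
risk up to $S+\varepsilon$. The theorem then follows by applying the lower
bound of Lemma~\ref{lem:shift} to $\fh$ and the upper bound to $f$.

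\begin{remark}[Recovering the original bound]\label{rem:recover}
The multiplier $\gamma^*$ depends on a loss function, which
\cite[Theorem~4.4]{wafl} leaves unnamed. The proof there evaluates it at a
minimizer $f_Q$ of $f\mapsto Qf$; see Fact~2(b) in
\cite[Appendix~D]{wafl}. Taking $f=f_Q$ in \eqref{eq:main} gives
\eqref{eq:original} with this multiplier on every domain, with $25$ in
place of $48$. On convex domains, \eqref{eq:convex} gives
\eqref{eq:original} for any value of $\gamma^*$.
\end{remark}

\begin{remark}
The last term of \eqref{eq:original} grows linearly in $\gamma$, whereas
the last term of \eqref{eq:main} is at most $L_z\rho/4$ and tends to zero.
The term $2L_z\rho$ cannot be reduced. Indeed, let $\cZ=[-\rho,\rho]$, let
$P_\lambda$ be the point mass at $0$, and let $\cF$ consist of the two
functions $\pm L_zz$. Each has excess risk $2L_z\rho$ under the point mass
at one of the endpoints.
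\end{remark}

\section{\texorpdfstring{Choosing $\gamma^*$ and $\lambda$}{Choosing gamma* and lambda}: Consequences}

The results of this section are not used in the proof of
Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{The multiplier of the learned model:} The wording of
\cite[Lemma~4.2]{wafl} also suggests reading $\gamma^*$ in
\eqref{eq:original} as $\gamma^*(\fh)$. Theorem~\ref{thm:main} covers this
reading too, except on nonconvex domains in a narrow range of $\gamma$,
where it can be false.

\begin{proposition}\label{prop:reading}
Suppose that Assumption~\ref{as} holds and $\gamma\ge L_z/\rho$. The bound
\eqref{eq:original} with $\gamma^*=\gamma^*(\fh)$ is valid if $\cZ$ is
convex or if $\gamma\ge5L_z/(4\rho)$. It fails with probability one for a
smooth loss on a three-point domain with $L_{zz}=0$ and $\gamma=L_z/\rho$,
once the sample is large enough.
\end{proposition}

\noindent
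\textbf{Independent clients:} Lemma~\ref{lem:digits} does not require
identically distributed points, so independent clients can be pooled.

\begin{corollary}\label{cor:pool}
If the clients' samples are mutually independent, Theorem~\ref{thm:main}
holds with
\[
S=\Bigl(\sum_{i=1}^m\frac{\lambda_i^2}{n_i}\Bigr)^{1/2}
\Bigl[25\,\Ent+2M_\ell\sqrt{2\log(2/\delta)}\Bigr].
\]
\end{corollary}

For $\lambda_i=n_i/n$ with $n=\sum_in_i$, the first factor is $n^{-1/2}$.
When the clients have equal sample sizes, this is $\sqrt m$ times smaller
than the corresponding factor in \eqref{eq:original}.

\section{Conclusion}

We have derived the robust generalization bound for \WAFL\ from a pointwise
estimate on the surrogate and a union bound over Hoeffding inequalities.
The argument involves no duality and no Rademacher complexity. It also
shows that fixing the penalty adds at most $L_z^2/(4\gamma)$ to the
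unavoidable shift error $2L_z\rho$, and adds nothing on a convex domain.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
The function $b(t):=P_\lambda(\phi_tf-f)$ is nonincreasing on $[0,\infty)$.
It is nonnegative, because $\zeta=z$ is allowed in the supremum. Since $f$
is $L_z$-Lipschitz,
\[
b(t)\le\sup_{r\ge0}\,(L_zr-tr^2)=\frac{L_z^2}{4t}\qquad(t>0).
\]
Now $\gamma^*=\gamma^*(f)$ minimizes $t\rho^2+b(t)$. Comparison with
$t=L_z/(2\rho)$ gives
\begin{equation}\label{eq:star}
\gamma^*\rho^2+b(\gamma^*)\le L_z\rho\le\gamma\rho^2 .
\end{equation}
Hence $\gamma^*\le\gamma$, and
$b(\gamma)\le b(\gamma^*)\le(\gamma-\gamma^*)\rho^2$.

Let $(Z,Z')$ be a coupling of $P_\lambda$ and $Q$, and let $D:=d(Z,Z')$.
Then $|P_\lambda f-Qf|\le L_z\E D\le L_z(\E D^2)^{1/2}$. The infimum over
couplings gives $|P_\lambda f-Qf|\le L_z\rho$. Both bounds of the lemma now
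follow from
\[
P_\lambda(\phi_\gamma f)-Qf=(P_\lambda f-Qf)+b(\gamma).
\]

If $\cZ$ is convex, let $\tau:=L_z/(2\gamma\rho)\in[0,1]$ and take
$\zeta=Z+\tau(Z'-Z)$ in the supremum:
\[
(\phi_\gamma f)(Z)\ge f(\zeta)-\gamma\tau^2D^2
\ge f(Z')-L_z(1-\tau)D-\gamma\tau^2D^2 .
\]
Taking expectations and optimizing over couplings as before, we get
\[
P_\lambda(\phi_\gamma f)-Qf\ge-L_z(1-\tau)\rho-\gamma\tau^2\rho^2
=-L_z\rho+\frac{L_z^2}{4\gamma}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:digits}}\label{app:digits}

Hoeffding's inequality \cite[Theorem~2]{hoeffding} states that a sum of
independent random variables, confined to intervals of lengths $c_j$,
exceeds its mean by $t>0$ or more with probability at most
$\exp(-2t^2/\sum_jc_j^2)$. For \eqref{eq:X}, a fixed $u$ with
$\|u\|_\infty\le B$, and $p\in(0,1)$, this gives
\begin{equation}\label{eq:hoeffding}
\mathbf P\Bigl[X(u)>B\|a\|_2\sqrt{2\log(1/p)}\Bigr]\le p .
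\end{equation}

\begin{proof}
We may assume that $\|a\|_2=1$ and $\Ent<\infty$, so that $\cN(r)$ is
finite for every $r>0$. Put $r_0:=M_\ell$ and, for $k\ge1$,
\[
r_k:=5^{-k}M_\ell,\qquad w_k:=4\cdot5^{-k},\qquad N_k:=\cN(r_k/L_\theta).
\]
Then $r_{k-1}-r_k=M_\ell w_k$ and $\sum_{k\ge j}w_k=5^{1-j}$. In
particular, the $w_k$ sum to one.

\medskip\noindent
\textbf{Step 1: expansion into digits.} For each $k\ge1$, fix a cover of
$\Theta$ by $N_k$ balls of radius $r_k/L_\theta$. Given $\theta\in\Theta$,
let $\theta_k$ be the center of one of these balls containing $\theta$, so
that $\|\psi_\theta-\psi_{\theta_k}\|_\infty\le r_k$. Starting from
$v_0:=0$, define pointwise
\[
u_k:=\max\bigl\{-M_\ell w_k,\;
\min\{\psi_{\theta_k}-v_{k-1},\,M_\ell w_k\}\bigr\},
\qquad v_k:=v_{k-1}+u_k .
\]
We claim that $\|\psi_\theta-v_k\|_\infty\le r_k$. This holds for $k=0$;
assume it for $k-1$. At a point where no clipping occurs,
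$v_k=\psi_{\theta_k}$, as required. At a point where the value is clipped
from above,
\[
\psi_\theta-r_k=\psi_\theta-r_{k-1}+M_\ell w_k
\le v_{k-1}+M_\ell w_k=v_k\le\psi_{\theta_k}\le\psi_\theta+r_k .
\]
Clipping from below is symmetric, and the claim follows.

Thus $\psi_\theta=\sum_{k\ge1}u_k$ uniformly, with
$\|u_k\|_\infty\le M_\ell w_k$. The digit $u_k$ is determined by
$\theta_1,\dots,\theta_k$. As $\theta$ varies, it therefore ranges over a
nonrandom set $U_k$ of at most $N_1\cdots N_k$ functions.

\medskip\noindent
\textbf{Step 2: union bound.} For each $k\ge1$ and each pair
$(u,u')\in U_k^2$, apply \eqref{eq:hoeffding} to $u-u'$ with
$B=2M_\ell w_k$ and $p=\delta w_k/(N_1\cdots N_k)^2$. The failure
probabilities add up to at most $\delta$. The functional $X$ is linear and
continuous in the supremum norm, so we can sum over the digits. Outside the
failure event, all $\theta,\theta'\in\Theta$ satisfy
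\begin{align*}
X(\psi_\theta-\psi_{\theta'})
&\le2M_\ell\sum_{k\ge1}w_k
\Bigl(4\sum_{j\le k}\log N_j+2\log\frac1{\delta w_k}\Bigr)^{1/2}\\
&\le\sum_{j\ge1}4M_\ell\,5^{1-j}\sqrt{\log N_j}
+2M_\ell\sum_{k\ge1}w_k\sqrt{2\log\frac1{\delta w_k}},
\end{align*}
where the second line uses subadditivity of the square root.

In the first sum, $4M_\ell\,5^{1-j}=25(r_j-r_{j+1})$, and
$N_j\le\cN(r/L_\theta)$ for $r_{j+1}\le r\le r_j$. This sum is therefore at
most $25\int_0^\infty\sqrt{\log\cN(r/L_\theta)}\,\mathrm dr=25\,\Ent$.

For the second sum, $\sum_kkw_k=5/4$ and $5^5<8^4$ give
\[
\sum_{k\ge1}w_k\log\frac1{w_k}=\frac54\log5-\log4<\log2 .
\]
By concavity of the square root,
$\sum_kw_k\sqrt{2\log(1/(\delta w_k))}\le\sqrt{2\log(2/\delta)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\psi_\theta:=\phi_\gamma f_\theta$. Then
$-M_\ell\le f_\theta\le\psi_\theta\le M_\ell$. Two suprema differ by at
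most the uniform distance between the functions being maximized, so
$\|\psi_\theta-\psi_{\theta'}\|_\infty\le L_\theta\|\theta-\theta'\|$.

Apply Lemma~\ref{lem:digits} to the sample of client $i$, with $a_j=1/n_i$
and failure probability $\delta/m$, and average with the weights
$\lambda_i$. With probability at least $1-\delta$,
\begin{equation}\label{eq:dev}
(P_\lambda-\widehat P_\lambda)(\psi_\theta-\psi_{\theta'})\le S
\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
On this event, \eqref{eq:erm} gives
$P_\lambda(\phi_\gamma\fh)-P_\lambda(\phi_\gamma f)\le S+\varepsilon$ for
every $f\in\cF$. Hence, for every $Q\in\cB(P_\lambda,\rho)$,
\[
Q\fh-Qf\le S+\varepsilon
+\bigl[P_\lambda(\phi_\gamma f)-Qf\bigr]
-\bigl[P_\lambda(\phi_\gamma\fh)-Q\fh\bigr].
\]
Lemma~\ref{lem:shift} bounds the first bracket from above and the second
from below, which proves \eqref{eq:main}. If $\cZ$ is convex, both brackets
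lie within $L_z\rho$ of $L_z^2/(4\gamma)$. Their difference is then at most
$2L_z\rho$, and the supremum over $f$ gives \eqref{eq:convex}.
\end{proof}

\section{Proof of Proposition~\ref{prop:reading}}

\begin{proof}
The convex case follows from \eqref{eq:convex}. On any domain,
\eqref{eq:star} gives $\gamma^*(\fh)\le L_z/\rho$. If
$\gamma\ge5L_z/(4\rho)$, it follows that
$|\gamma-\gamma^*(\fh)|\rho^2\ge L_z\rho/4\ge L_z^2/(4\gamma)$, and
\eqref{eq:main} implies \eqref{eq:original}.

For the counterexample, let $c:=20/19$ and
\[
\cZ=\{-\tfrac12,\,0,\,c\}\subset\mathbb R,\qquad\Theta=\{0,\pi\},\qquad
f_\theta(z)=z\cos\theta-\frac{1-\cos\theta}{10}.
\]
Take $m=1$, let $P_1$ be the point mass at $0$, and set $\varepsilon=0$ and
$\rho=\gamma=1$. The loss is bounded, Lipschitz and has Lipschitz
gradients, with $L_z=1$ and $L_{zz}=0$. We have $f_0(z)=z$ and
$f_\pi(z)=-z-\frac15$. Since $(\phi_1f_0)(0)=0$ and
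$(\phi_1f_\pi)(0)=\frac1{20}$, the output is always $\fh=f_0$. The function
\[
t+(\phi_tf_0)(0)=t+\max\{0,\,c-tc^2\}
\]
has the unique minimizer $\gamma^*(\fh)=1/c$. The right side of
\eqref{eq:original} therefore tends to $2+(1-1/c)=2.05$ as
$n_1\to\infty$.

Let $Q$ put mass $c^{-2}$ at $c$ and the remaining mass at $0$. Then
$W_2(P_1,Q)=1$ and $Q$ has mean $1/c$, so
$\Exc(Q,\fh)=2/c+1/5=2.1>2.05$.
\end{proof}

\section{Proof of Corollary~\ref{cor:pool}}

\begin{proof}
Apply Lemma~\ref{lem:digits} once to the pooled sample, giving each point
of client $i$ the weight $\lambda_i/n_i$. Then
$X=P_\lambda-\widehat P_\lambda$ and $\|a\|_2^2=\sum_i\lambda_i^2/n_i$. This
proves \eqref{eq:dev} with the new value of $S$, and the rest of
Appendix~\ref{app:main} is unchanged.
\end{proof}

\end{document}
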